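# Group-Level Conditional Independence in Brain Connectivity: The Patterns Allowed by a Normal Mixed-Effect Model

Claude

*Autonomous unpublished manuscript*

The gPC$_{\rm fdr}$ algorithm of Liu, Li, Wang, and McKeown models each Fisher-transformed partial correlation as normal across subjects, and calls two regions conditionally independent when the mean is zero. We ask whether this model can hold for all conditioning sets at once, and which patterns of independence it then produces. Normality is required of each partial correlation separately, not jointly. For every number of regions and every $\sigma>0$, we construct a random covariance matrix whose transformed partial correlations, of all orders, are exactly $N(0,\sigma^2)$. Sufficiently close to these parameters, the chain rule of mutual information is the only constraint on the means and variances. This yields a complete classification of the patterns. With any common variance, they are exactly the structural independence models, or semimatroids. If the variances may differ, however slightly, every pattern occurs. In a three-region example with a common variance, gPC$_{\rm fdr}$ run at level $q$ has false discovery rate asymptotically at least $1-2q$. The constructions use small, nonexplicit effect sizes.

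## 1. Introduction

Graphical models separate direct from indirect brain connectivity by means of conditional independence. The PC algorithm [1] searches for such independences, and Li and Wang [2] added asymptotic control of the false discovery rate (FDR) under a faithfulness assumption.

Liu et al. [3] extended this method to groups. For regions $a,b$ and a conditioning set $C$, they write the Fisher-transformed partial correlation of a subject as a group mean plus a normal subject effect [3, equation (8)]. Their gPC$_{\rm fdr}$ algorithm treats a zero group mean as a conditional independence. The same model is used in meta-analysis [4]. What is particular to [3] is that one population must obey it for whichever sets $C$ the search visits.

This is a strong demand. With 12 regions there are $66\times2^{10}=67{,}584$ partial correlations, all functions of 66 correlations. It is not evident that they can all be normal. Nor is it evident that the zeros of their means obey any law of conditional independence, since they are not defined by any one distribution of regional activity.

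Earlier constructions of random correlation matrices prescribe far fewer laws. The $\binom n2$ partial correlations on one vine can be given arbitrary distributions [5, 6]. In the LKJ family, all partial correlations have beta laws, which change with the size of the conditioning set [6]. Barnard et al. [7] make the ordinary correlations uniform, and Archakov et al. [8] give a further construction and a comparison of methods. Algebraic relations among all partial correlations of a single matrix are studied in [9].

The independence patterns of a single distribution are hard to classify. On four variables there are 629 regular Gaussian patterns and 18,478 discrete ones, and the Gaussian list is unfinished for five variables [10, 11]. Both classes lie within the *structural* models of Studený [12], also called semimatroids [13], which number 22,108 on four variables. Pooling subjects into a mixture [14] and summing their variables [15] have also been studied, but each again produces a single distribution.

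This paper gives two results. The first is that the group model is consistent, for any number of regions and any variance. The second identifies all constraints on its parameters near zero means and a common variance, and thereby all its independence patterns. In contrast with the Gaussian and discrete cases, the answer is exact for every number of variables. With a common variance, the structural models, ordinarily only an outer bound, are precisely the patterns that occur.

## 2. Materials and Methods

*2.1. Preliminaries.* Let $V$ be a set of $n\ge3$ regions. Let $T$ be the set of triples $t=(ab|C)$, where $\{a,b\}$ is an unordered pair and $C\subseteq V\setminus\{a,b\}$. Juxtaposition denotes union. For $\Sigma$ in the cone $\mathcal P$ of positive definite matrices, let $r_t(\Sigma)$ be the partial correlation and $z_t=\operatorname{artanh}r_t$. A *population* is a probability distribution on $\mathcal P$.

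For a real function $h$ on the subsets of $V$, put
$$\partial h(ab|C)=h(aC)+h(bC)-h(C)-h(abC).$$
The arrays $\partial h$ form a subspace $\mathcal H\subset\mathbb R^T$ of dimension $2^n-n-1$. It contains the constant arrays, since $h(S)=-|S|^2/2$ gives $\partial h=1$. Every $J\in\mathcal H$ obeys the chain rule
$$J_{ab|C}+J_{ac|bC}=J_{ac|C}+J_{ab|cC}.\tag{1}$$

A set $\mathcal I\subseteq T$ is *structural* if it is the zero set of a nonnegative element of $\mathcal H$, that is, of $\partial h$ for a submodular $h$. By (1), a structural set is a *semigraphoid*: it contains both triples on the left of (1) if and only if it contains both on the right.

The following is the classical formula for Gaussian conditional mutual information.

**Proposition 1.** *Let $h_\Sigma(S)=\frac12\log\det\Sigma_S$. Then*
$$\log\cosh z_t(\Sigma)=-\tfrac12\log(1-r_t^2)=\partial h_\Sigma(t).$$

*2.2. Existence and Admissible Parameters.* We consider two assumptions on a population.

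(A1) For every $t\in T$, $z_t\sim N(\theta_t,\sigma_t^2)$ with $\sigma_t>0$.

(A2) All $\sigma_t$ equal one number $\sigma$.

Assumption (A1) is the group model of [3], imposed on every triple. The notation in [3] suppresses the triple, so that model can be read with or without (A2). The group-level $t$-test uses only (A1).

**Theorem 2.** *For every $n$ and $\sigma>0$, there is a population in which $z_t\sim N(0,\sigma^2)$ for all $t\in T$. One is given by Brownian motion on $\mathcal P$, started at the identity and stopped at an independent random time whose law depends only on $\sigma$.*

Mixing over $\sigma$ makes any mixture of centered normal laws the common law. The density $\frac12\operatorname{sech}^2z$ is such a mixture, because $\operatorname{sech}^2\sqrt u$ is completely monotone. Hence in every dimension there is a random correlation matrix all of whose partial correlations, of all orders, are uniform on $(-1,1)$.

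For a standard normal variable $Z$, define
$$J(\theta,\sigma)=E\log\cosh(\theta+\sigma Z).$$

**Theorem 3.** *(a) Under (A1),*
$$\big(J(\theta_t,\sigma_t)\big)_{t\in T}\in\mathcal H.\tag{2}$$
*(b) For every $n$ and $\sigma>0$, there is $\varepsilon>0$ with the following property. If $|\theta_t|<\varepsilon$ and $|\sigma_t-\sigma|<\varepsilon$ for all $t$, and (2) holds, then some population satisfies (A1) with exactly these parameters.*

Thus, of the $2|T|$ parameters, locally only $|T|+2^n-n-1$ are free.

The smallness condition in (b) cannot simply be dropped. For $n=3$, constant parameters $\theta_t=\theta>0$ and $\sigma_t=\sigma$ satisfy (2). If they were attainable along a sequence $\sigma\to0$, compactness would give a correlation matrix with all six $r_t$ equal to one $r>0$. This would require $r/(1+r)=r$.

*2.3. Group-Level Independence Patterns.* The *pattern* of a population satisfying (A1) is $\mathcal I=\{t:\theta_t=0\}$. This is the set of true null hypotheses for gPC$_{\rm fdr}$.

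**Theorem 4.** *Fix $n$ and $\sigma>0$, and let $\mathcal I\subseteq T$.*

*(a) $\mathcal I$ is the pattern of a population satisfying (A1) and (A2) with this $\sigma$ if and only if $\mathcal I$ is structural.*

*(b) For every $\delta>0$, $\mathcal I$ is the pattern of a population satisfying (A1) with $|\sigma_t-\sigma|<\delta$ for all $t$.*

*In both constructions, the signs of the nonzero means may be prescribed arbitrarily.*

For four regions, the number of patterns is therefore 629 without intersubject variance, 22,108 with any common positive variance, and $2^{24}$ with nearly equal variances.

The proofs of Theorems 2–4 are in Appendix A.

*2.4. Miscellaneous Discussions.* Under (A1), almost no subject has any vanishing partial correlation. The laws in Theorem 4(a) are thus not inherited from independences in the subjects. They arise because, at a fixed variance, the average mutual information is smallest exactly when the group mean is zero.

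Patterns are also necessarily structural when $\sigma_t$ depends only on $|C|$, or only on $\{a,b\}$. In either case $(J(0,\sigma_t))_t\in\mathcal H$, and the proof of necessity is unchanged.

Several tools are borrowed. Reading independence from the zeros of $\partial h$ is the method of Studený and Matúš [12, 13]. Brownian motion on $\mathcal P$ and its expression in triangular coordinates are classical; see [16, 17]. Bougerol's identity [18] is an earlier link between hyperbolic Brownian motion and exactly normal variables. The duality for prescribed marginals goes back to Strassen [19]. Lemma A.5 determines what web geometers call the abelian relations of the functions $z_t$.

## 3. Examples

The examples are analytical. Subjects are drawn independently, and the $t$-tests are applied to their values of $z_t$. One may add independent normal measurement errors, centered and of equal variance across subjects, as in [3, equation (9)]. A null $p$ value is then exactly uniform, and a nonnull one tends to zero in probability as the number of subjects grows.

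*3.1. False Edges with a Common Variance.* Take $n=3$ and $h(S)=\min(|S|,1)$. Theorem 4(a) gives a population in which every pair is marginally dependent but independent given the third region. Every pair has a separating set, so every reported edge is false.

**Corollary 5.** *For this population, the FDR of gPC$_{\rm fdr}$ at level $q<1/2$ has limit inferior at least $1-2q$ as the number of subjects tends to infinity.*

*Proof.* With probability tending to one, all edges survive depth 0. At depth 1, the first edge tested is removed if its $p$ value exceeds $q$, leaving a path. One edge of this path is tested next, and is removed if its $p$ value exceeds $q$. The remaining edge has no neighbor to condition on and is reported. Both $p$ values are uniform, so this outcome has probability at least $1-2q-o(1)$. $\square$

This population is not faithful to a DAG at the group level, although almost every subject is faithful to a complete DAG.

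*3.2. Missed Edges with a Common Variance.* Take $h(S)=\min(|S|,n-1)$. Now every pair is dependent given all remaining regions, which is the description of a direct connection in [3]. Every pair is nevertheless independent given any smaller set. All depth-0 hypotheses are null. With the Benjamini–Yekutieli correction [20], gPC$_{\rm fdr}$ therefore returns the empty graph with probability at least $1-q$, however many subjects are scanned.

*3.3. Unequal Variances.* For $n=3$, Theorem 4(b) realizes $\mathcal I=\{(12|\varnothing),(13|2)\}$. Region 1 is independent of region 2, and of region 3 given region 2, yet it depends on region 3. No probability distribution has this pattern.

## 4. Discussion

The group model of [3] is consistent, but its logical content depends on how the variance is read.

With a common variance, group-level independence is a semigraphoid. By the theorem of Verma and Pearl [21], the local Markov property of a DAG then implies the global one at the group level. Every d-separation pattern is structural, so group-level faithfulness to any DAG is compatible with the model. It does not follow from the model, as Sections 3.1 and 3.2 show.

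With unrestricted variances, no implication between group-level independence statements is valid. A graphical reading then rests entirely on an additional assumption about the group means.

Theorem 4 is a complete classification, whereas Theorem 3(b) is local. Its $\varepsilon$ comes from a compactness argument, and we do not estimate it. The failure in Corollary 5 may therefore require many subjects to become visible. We have not determined the admissible parameters far from zero.

## Appendix

## A. Proof of Theorems

The following notation is used throughout.

- $\varphi_\tau$ is the $N(0,\tau)$ density, and $\varphi=\varphi_{\sigma^2}$.
- $\mathcal P$ carries the complete homogeneous metric $\frac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big)$, with distance $d$ and Laplacian $\Delta$.
- $\Sigma_\tau$ is the diffusion with generator $\Delta/2$, started at $I$.
- $Y_\tau$ is the signed distance of Brownian motion in the hyperbolic plane from a geodesic through its starting point. It solves $dY=dW+\frac12\tanh Y\,d\tau$ with $Y_0=0$.
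- $K$ denotes positive constants depending only on $n$ and $\sigma$, which may change between occurrences.

**Lemma A.1.** *For every $t$, the function $z_t$ has Riemannian gradient of length one and connected level sets, and $z_t(\Sigma_\tau)$ has the law of $Y_\tau$.*

*Proof.* Permutations of the regions are isometries fixing $I$. We may thus assume $C=\{1,\dots,k-1\}$, $a=k$, and $b=k+1$. Write $\Sigma=N\operatorname{diag}(e^{H_1},\dots,e^{H_n})N^\top$ with $N$ unit lower triangular. The metric becomes
$$\tfrac12\sum_jdH_j^2+\sum_{i>j}e^{H_j-H_i}(N^{-1}dN)_{ij}^2 .$$
With $E_{ij}$ the left-invariant vector fields in $N$, it follows that
$$\Delta=\sum_j\big(2\partial_{H_j}^2+(n+1-2j)\partial_{H_j}\big)+\sum_{i>j}e^{H_i-H_j}E_{ij}^2 .$$

Put $x=N_{k+1,k}$ and $y=e^{(H_{k+1}-H_k)/2}$. Then $E_{k+1,k}x=1$, and the other $E_{ij}$ annihilate $x$. On functions of $(x,y)$, therefore, $\Delta=y^2(\partial_x^2+\partial_y^2)$, which is the hyperbolic Laplacian.

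The conditional covariance of $a,b$ given $C$ is
$$e^{H_k}\begin{pmatrix}1&x\\x&x^2+y^2\end{pmatrix}.$$
Hence $\sinh z_t=x/y$, so $z_t$ is the signed distance from the geodesic $x=0$. All three claims follow. $\square$

**Lemma A.2.** *There is a probability law $\pi$ on $(0,\infty)$ such that $Y_\tau\sim N(0,\sigma^2)$ when $\tau\sim\pi$ is independent of $Y$.*

*Proof. Step 1: two projections.* Consider a radial density $\psi(\cosh\rho)$ on the hyperbolic plane, where $\rho$ is the distance from $(0,1)$. For $c\ge1$, put
$$\mathcal R\psi(c)=\int_{\mathbb R}\psi(c\cosh v)\,dv,\qquad \mathcal A\psi(c)=\int_{\mathbb R}\psi\big(c(1+v^2)\big)\,dv.$$

In Fermi coordinates, $\cosh\rho=\cosh z\cosh v$ and the area element is $\cosh z\,dz\,dv$. The signed distance $z$ thus has density $\cosh z\cdot\mathcal R\psi(\cosh z)$.

With $\eta=\log y$, we also have $\cosh\rho=\cosh\eta+x^2/(2y)$. Thus $\eta$ has density $e^{-\eta/2}\sqrt{2\cosh\eta}\,\mathcal A\psi(\cosh\eta)$. Under the heat kernel $\psi_\tau$, the law of $\eta$ is $N(-\tau/2,\tau)$. Therefore
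$$\sqrt{2\cosh\eta}\;\mathcal A\psi_\tau(\cosh\eta)=e^{-\tau/8}\varphi_\tau(\eta).\tag{A.1}$$

*Step 2: a positive factorization.* Both operators are multiplicative convolutions with positive measures on $[1,\infty)$. For $s>1/2$, they multiply $c^{-s}$ by $\sqrt\pi\,\Gamma(\frac s2)/\Gamma(\frac{s+1}2)$ and $\sqrt\pi\,\Gamma(s-\frac12)/\Gamma(s)$, respectively. By the duplication formula, the second multiplier divided by the first is
$$\frac{\Gamma(\frac s2-\frac14)\Gamma(\frac s2+\frac14)}{\sqrt2\,\Gamma(\frac s2)^2}=\frac1{\sqrt2}\prod_{j\ge0}\Big(1+\frac1{(2s+4j-1)(2s+4j+1)}\Big).$$

This function is completely monotone on $s>1/2$ and tends to $2^{-1/2}$. By Bernstein's theorem, it equals $\int\ell^{-s}\kappa(d\ell)$ for a positive measure $\kappa$ on $[1,\infty)$ with $\kappa(\{1\})=2^{-1/2}$. Uniqueness of Laplace transforms gives
$$\mathcal A=\mathcal Q\mathcal R,\qquad \mathcal QG(c)=\int G(c\ell)\,\kappa(d\ell).$$

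*Step 3: complete monotonicity.* Let $G(c)=\varphi(\operatorname{arcosh}c)/c$. Define $A(\eta)=\sqrt{2\cosh\eta}\,\mathcal QG(\cosh\eta)$, which is a constant times
$$(\cosh\eta)^{-1/2}\int\exp\Big(-\frac{\operatorname{arcosh}^2(\ell\cosh\eta)}{2\sigma^2}\Big)\frac{\kappa(d\ell)}{\ell}.$$
We claim that $A(\sqrt u)$ is completely monotone in $u$. The first factor has this property because $\cosh\sqrt u=\prod_{j\ge1}\big(1+u/(\pi^2(j-\frac12)^2)\big)$.

For the integrand, fix $\ell\ge1$. When $\operatorname{Re}\eta>0$, the number $U=\ell\cosh\eta$ avoids $[-1,1]$. Using principal branches, $\operatorname{arcosh}U$ therefore continues to this half-plane as
$$\zeta(\eta)=\eta+\log(\ell/2)+\operatorname{Log}(1+e^{-2\eta})+\operatorname{Log}\big(1+\sqrt{1-U^{-2}}\big).$$
Since $\cosh\zeta=U\notin[-1,1]$, the real part of $\zeta$ never vanishes, and so it is positive. The formula also gives $|\operatorname{Im}\zeta-\operatorname{Im}\eta|<\pi$.

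If $\zeta$ is real, then $\cosh\eta>0$, so $\operatorname{Im}\eta\in2\pi\mathbb Z$, and the last inequality forces $\operatorname{Im}\eta=0$. Thus $\operatorname{Im}\zeta$ has no zero in the open first quadrant. It is positive there, since it is positive when $\operatorname{Im}\eta>\pi$.

Consequently, $g(u)=\zeta(\sqrt u)^2$ is positive on $(0,\infty)$, has a finite limit at 0, and maps the upper half-plane holomorphically into itself. Such a function is a Bernstein function, and $e^{-\lambda g}$ is completely monotone for every $\lambda>0$ [22, Theorems 6.2 and 3.7]. This proves the claim.

*Step 4: inversion.* The function $\mathcal QG$ decays faster than every power, so $A$ vanishes at infinity. Bernstein's theorem gives a positive measure $\pi$ on $(0,\infty)$ with
$$A(\eta)=\int e^{-\tau/8}\varphi_\tau(\eta)\,\pi(d\tau).$$
Put $\psi=\int\psi_\tau\,\pi(d\tau)$. By (A.1), $\mathcal Q\mathcal R\psi=\mathcal QG$.

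The atom of $\kappa$ shows that $\mathcal R\psi\le\sqrt2\,\mathcal QG$, so $\mathcal R\psi$ also decays faster than every power. In the norm $\sup_{c\ge1}c^s|\cdot|$, the operator $\sqrt2\,\mathcal Q-\mathrm{Id}$ has norm at most $\sqrt2\int\ell^{-s}d\kappa-1$, which is below one for large $s$. Hence $\mathcal R\psi=G$.

By Step 1, the $\pi$-mixture of the densities of $Y_\tau$ is $\varphi$. Integrating shows that $\pi$ has mass one. $\square$

*Proof of Theorem 2.* Take $\tau\sim\pi$ and apply Lemmas A.1 and A.2. $\square$

From now on, $\mu$ denotes this population.

**Lemma A.3.** *The density of $\mu$ with respect to Riemannian volume is at least $K^{-1}\exp\big(-3d(I,\Sigma)^2/(4\sigma^2)\big)$.*

*Proof.* We have $|Y_\tau|\le|W_\tau|+\tau/2$. If $\tau<0.7\sigma^2$ almost surely, the tails of $Y_\tau$ would be lighter than those of $N(0,\sigma^2)$. So $\pi$ gives positive mass to a compact interval in $[0.7\sigma^2,\infty)$.

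On a complete manifold with Ricci curvature bounded below, the Li–Yau inequality [23] states that a positive solution of $\partial_\tau u=\Delta u/2$ satisfies
$$u(I,\tau_0)\le c\,u(\Sigma,\tau)\exp\frac{\alpha\,d(I,\Sigma)^2}{2(\tau-\tau_0)}$$
for $\alpha>1$ and $0<\tau_0<\tau$. The constant $c$ is independent of $\Sigma$ and locally bounded in $\tau$. Apply this to the heat kernel, with $\alpha$ close to 1 and $\tau_0$ small, and integrate over the interval. Since $1/1.4<3/4$, the bound follows. $\square$

The next lemma fixes one partial correlation while keeping every other one diffuse and at most about half as large.

**Lemma A.4.** *For each $t$, there are probability measures $\nu_{t,x}$ on $\{z_t=x\}$, $x\in\mathbb R$, with the following properties.*

*(i) The measure $\nu_{t,x}(d\Sigma)\,dx$ has a density with respect to volume. At a point with $z_t(\Sigma)=x$, this density is at most $Ke^{K|x|}$, and it vanishes unless $d(I,\Sigma)\le|x|+K$.*

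*(ii) For $s\ne t$, the variable $z_s$ has a density $k_{ts}(x,\cdot)$ under $\nu_{t,x}$. The function $k_{ts}(x,y)$ is smooth, is at most $Ke^{K|x|}$, and vanishes for $|y|>|x|/2+K$.*

*Proof. Step 1: a ray.* Let $t=(ab|C)$. Let $u$ and $v$ be the unit vectors proportional to $\mathbf 1_{V\setminus C}$ and $\mathbf 1_C+e_a-e_b$. They are orthogonal. For $x\ge0$, put $\Gamma=\exp\big(x(uu^\top-vv^\top)\big)$ and $\lambda=e^x$. Then $d(I,\Gamma)=x$, and
$$\det\Gamma_S=\big(1+(\lambda-1)|u_S|^2\big)\big(1-(1-\lambda^{-1})|v_S|^2\big)+(\lambda-1)(1-\lambda^{-1})\langle u_S,v_S\rangle^2 .$$
The last term lies in $[0,\lambda]$ and vanishes if $S\subseteq C$ or $S\supseteq abC$. Hence
$$h_\Gamma(S)=\tfrac x2\big(\mathbf 1[S\not\subseteq C]-\mathbf 1[S\supseteq abC]\big)+O(1).$$

At a triple $(a'b'|D)$, applying $\partial$ to $\mathbf 1[S\not\subseteq C]$ gives the indicator of "$D\subseteq C$ and $a',b'\notin C$". Applying it to $-\mathbf 1[S\supseteq abC]$ gives the indicator of "$a',b'\in abC\subseteq a'b'D$". Both conditions hold only at $t$. By Proposition 1, $|z_t(\Gamma)|=x+O(1)$, and $|z_s(\Gamma)|\le x/2+O(1)$ for $s\ne t$.

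Changing the sign of region $a$ reverses $z_t$. We thus obtain a continuous curve $\Gamma_x$, $x\in\mathbb R$, piecewise rational in $e^x$, with
$$d(I,\Gamma_x)=|x|,\qquad z_t(\Gamma_x)=x+O(1),\qquad|z_s(\Gamma_x)|\le|x|/2+O(1).$$
Following the unit gradient of $z_t$ for a bounded time shows that, for a fixed large $K_0$, every set
$$U_x=\{\Sigma:z_t(\Sigma)=x,\ K_0^{-1}\Gamma_x\prec\Sigma\prec K_0\Gamma_x\}$$
is nonempty. Here $\prec$ is the positive definite order. The set $U_x$ lies within bounded distance of $\Gamma_x$. Since all $z_s$ are 1-Lipschitz, the support bounds in (i) and (ii) hold within distance one of $U_x$.

*Step 2: transversality.* No $z_s$ with $s\ne t$ is constant on $\{z_t=x\}$. To see this, write $s=(a'b'|D)$.

- If $\{a',b'\}\ne\{a,b\}$, use correlation matrices whose only nonzero off-diagonal entries are $r_{ab}$ and $r_{a'b'}=\epsilon$. Adjust $r_{ab}$ so that $z_t=x$. Then $z_s=0$ exactly when $\epsilon=0$.
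- If the pairs agree, choose $c$ in exactly one of $C,D$, and use only $r_{ab}$ and $r_{ac}=r_{bc}=\epsilon$. Then $r_s,r_t$ are, in some order, $r_{ab}$ and $(r_{ab}-\epsilon^2)/(1-\epsilon^2)$. Either can vary while the other is fixed.

The level set is a connected analytic manifold, so the critical points of each $z_s$ on it are nowhere dense. With Euclidean gradients in the matrix entries, it follows that
$$m(x)=\sup_{\Sigma\in U_x}\min_{s\ne t}|\nabla z_t\wedge\nabla z_s|>0.$$
The function $m$ is lower semicontinuous, and it is semialgebraic in $e^x$. A semialgebraic function of one variable grows at most polynomially at infinity [24, Section 2.6]. Applying this to $1/m$ as a function of $e^x$ and of $e^{-x}$ gives $m(x)\ge K^{-1}e^{-K|x|}$.

*Step 3: smoothing.* Fix $x_0$, and call a quantity *moderate* if it is at most $Ke^{K|x_0|}$. Choose $\Sigma_0\in U_{x_0}$ attaining at least $m(x_0)/2$. On the unit ball about $\Sigma_0$, the entries of $\Sigma$ and $\Sigma^{-1}$ are moderate. So are the first two derivatives of all $z_s$, the volume density, and its reciprocal.

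Choose orthonormal linear coordinates $p_1,p_2,\dots$ on $\nabla z_t(\Sigma_0)^\perp$. We can take the first axis so that its inner product with each projected gradient $\nabla z_s(\Sigma_0)$ is, in absolute value, at least $K^{-1}$ times the length of that projection. This is possible because there are finitely many $s$.

By the inverse function theorem, $(z_t,p_1,p_2,\dots)$ is a chart from a subset of the unit ball onto a box of side $\rho\le1$, with $1/\rho$ moderate. After reducing $\rho$ by a moderate factor, the Jacobian, its inverse, and every $1/|\partial z_s/\partial p_1|$ are moderate on this box.

For $x$ near $x_0$, fix $z_t=x$ and give the $p_j$ independent smooth densities of height $O(1/\rho)$, compactly supported in the box. Each $z_s$ is strictly monotone in $p_1$, so (i) and (ii) hold near $x_0$. A smooth partition of unity in $x$ joins these families and preserves the bounds. $\square$

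**Lemma A.5.** *Suppose that $f_t\in C^\infty(\mathbb R)$ and $\sum_tf_t(z_t)=0$ on $\mathcal P$. Then $f_t=c_t\log\cosh+\,d_t$, where $\sum_td_t=0$ and $(c_t)\perp\mathcal H$.*

*Proof.* Put $g_t=f_t\circ\operatorname{artanh}$ and $j(r)=-\frac12\log(1-r^2)$. Fix $a,b$ and a nonempty set $C=\{v_1,\dots,v_k\}$ disjoint from them, and let $A=abC$.

Let $R$ be the correlation matrix with $r_{ab}=\rho$, with small entries $e_0,\dots,e_k$ along the path $a,v_1,\dots,v_k,b$, and with all other off-diagonal entries zero. Let $\mathcal D$ extract the Taylor coefficient of $e_0\cdots e_k$. We may calculate modulo all $e_i^2$.

Regions outside $A$ are independent of all others. A term with index $s=(a'b'|D)$ is therefore annihilated by $\mathcal D$ unless $a',b'\in A\subseteq a'b'D$. For each remaining $s$, Proposition 1 gives $\mathcal Dj(r_s)=-\mathcal Dh_R(A)$, because the other three minors omit a vertex of $A$. This value does not depend on $s$.

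If $\{a',b'\}=\{a,b\}$, the Schur complement formula gives $r_s\equiv\rho+(-1)^ke_0\cdots e_k$. Thus
$$\mathcal Dg_s(r_s)=(-1)^kg_s'(\rho),\qquad\mathcal Dj(r_s)=(-1)^kj'(\rho).$$

Otherwise, express $r_s$ through the cofactors of $R_A$. Proper principal minors of $R_A$ are polynomials in the squares of its entries. The off-diagonal cofactor has one term for each of the two arcs of the cycle from $a'$ to $b'$, and each arc contains some $e_i$. Hence $r_s\equiv\beta_1m_1+\beta_2m_2$, where the $\beta_i$ depend only on $\rho$, and $m_1,m_2$ are nonconstant monomials with product $e_0\cdots e_k$. It follows that
$$\mathcal Dg_s(r_s)=g_s''(0)\beta_1\beta_2=g_s''(0)\,\mathcal Dj(r_s)=(-1)^kg_s''(0)\,j'(\rho).$$

Applying $\mathcal D$ to the assumed identity now shows that $\sum_{D\supseteq C}g_{ab|D}\in\operatorname{span}\{1,j\}$. This also holds for $C=\varnothing$, by taking $r_{ab}$ as the only nonzero correlation. Möbius inversion gives $g_t=c_tj+d_t$ for each $t$. Evaluation at $I$ gives $\sum d_t=0$.

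Finally, evaluate $\sum_tc_t\,\partial h_\Sigma(t)=0$ at $\Sigma=I+\lambda\mathbf 1_A\mathbf 1_A^\top$ for an arbitrary $A\subseteq V$. Here $h_\Sigma(S)=\frac12\log(1+\lambda|S\cap A|)$. Dividing by $\log\lambda$ and letting $\lambda\to\infty$ shows that $(c_t)$ is orthogonal to $\partial\mathbf 1[S\cap A\ne\varnothing]$. These set functions, together with the constants, span all set functions. $\square$

For the next lemma, put
$$w(x)=e^{-x^2/\sigma^2},\qquad B(x)=e^{x^2/(3\sigma^2)},\qquad X=L^1(w\,dx)^T.$$
For $f\in X$, write $Sf=\sum_tf_t(z_t)$. Define the measure
$$\mu'=c_0\Big(\sum_t\int\nu_{t,x}\,w(x)\,dx+\prod_tw(z_t)\cdot\mu\Big).$$
By Lemmas A.3 and A.4(i), we can fix $c_0>0$ so small that $\mu'\le\mu$. The measure $\mu'$ is equivalent to volume.

Each marginal density of $\mu'$ is at most $Kw$. Indeed, $k_{st}(x,y)$ vanishes unless $|x|\ge2(|y|-K)$, so $\int w(x)k_{st}(x,y)\,dx\le Kw(y)$. Thus $S:X\to L^1(\mu')$ is bounded.

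**Lemma A.6.** *The kernel $\mathcal N$ of $S$ consists of the arrays described in Lemma A.5. There is a constant $K_1$ with the following property. If $f\in X$ is continuous and $Sf\ge0$, then after subtracting a suitable element of $\mathcal N$,*
$$f_t(x)\ge-K_1B(x)\int Sf\,d\mu'\qquad\text{for all }t,x.$$

*Proof.* Define $(\mathcal Kf)_t(x)=\sum_{s\ne t}\int k_{ts}(x,y)f_s(y)\,dy$. Integrating $Sf$ against $\nu_{t,x}$ gives
$$f_t(x)+(\mathcal Kf)_t(x)=\int Sf\,d\nu_{t,x}.\tag{A.2}$$
This holds for almost every $x$, and for every $x$ when $f$ is continuous. Consequently,
$$\|f+\mathcal Kf\|_X\le c_0^{-1}\|Sf\|_{L^1(\mu')}.\tag{A.3}$$
Lemma A.4(ii) gives
$$|(\mathcal Kf)_t(x)|\le Ke^{K|x|}e^{(|x|/2+K)^2/\sigma^2}\|f\|_X\le KB(x)\|f\|_X.\tag{A.4}$$

The image of the unit ball under $\mathcal K$ is equicontinuous on compact intervals, and it is dominated by $KB\in L^1(w\,dx)$. Hence $\mathcal K$ is compact.

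If $f\in\mathcal N$, then $f=-\mathcal Kf$ by (A.3). Thus $\mathcal N$ is finite dimensional and its elements are smooth. They satisfy $Sf=0$ everywhere, so Lemma A.5 applies. Conversely, the arrays in that lemma belong to $\mathcal N$ by Proposition 1.

We claim that
$$\operatorname{dist}(f,\mathcal N)\le K\|Sf\|_{L^1(\mu')}.$$
Otherwise there would be a bounded sequence $f^i$, at distance one from $\mathcal N$, with $Sf^i\to0$. Along a subsequence, $\mathcal Kf^i$ converges. By (A.3), so does $f^i$, and its limit lies in $\mathcal N$. This is a contradiction.

Now subtract from $f$ a nearest element of $\mathcal N$. The right side of (A.2) is nonnegative, so (A.4) gives the stated bound. $\square$

*Proof of Theorem 3.* (a) The random array $(\log\cosh z_t)_t$ is integrable and lies in $\mathcal H$ by Proposition 1. Its mean therefore lies in $\mathcal H$.

(b) Let $p_t$ be the $N(\theta_t,\sigma_t^2)$ density. We first choose $\varepsilon$.

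Put $\beta=\int B\varphi<\infty$. Choose $\eta\in(0,1)$ so small that
$$(1-\eta)\big(1+K_1(|T|\beta-\eta)\big)>K_1|T|(\beta+\eta).\tag{A.5}$$
Define
$$\mu_L=\mu'+\mathbf 1\big[\max_t|z_t|\le L\big]\,(\mu-\mu').$$
Then $\mu'\le\mu_L\uparrow\mu$ as $L\to\infty$. Each marginal density of $\mu_L$ is at most $\varphi$ everywhere, and at most $Kw$ outside $[-L,L]$.

Take $L$ large enough that $\int\sum_tB(z_t)\,d\mu_L\ge|T|\beta-\eta$. Increase it so that this bound $Kw$ is at most $p_t$ outside $[-L,L]$, uniformly for parameters in a small fixed neighborhood of $(0,\sigma)$. Then take $\varepsilon$ small enough that $p_t\ge(1-\eta)\varphi$ on $[-L,L]$ and $\int Bp_t\le\beta+\eta$. With these choices, $p_t$ dominates $1-\eta$ times the $t$-marginal of $\mu_L$.

Suppose that (2) holds but no population has the marginals $(p_t)$. The attainable tuples of marginals form a convex set. This set is weakly closed by Prokhorov's theorem. Indeed, we may restrict to correlation matrices $R$, and the set of those with $\max_t|z_t|\le M$ is compact because
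$$-\tfrac12\log\det R=\sum_{i<j}\log\cosh z_{ij|1\dots i-1}.$$
The Hahn–Banach theorem therefore gives bounded continuous functions $f_t$ such that, after adjusting a constant,
$$Sf\ge0\ \text{ on }\mathcal P,\qquad\sum_t\int f_tp_t<0.\tag{A.6}$$

By (2) and Lemma A.5, subtracting an element of $\mathcal N$ changes neither statement in (A.6). If $\int Sf\,d\mu'=0$, then $f\in\mathcal N$, which contradicts the strict inequality. We may thus normalize $\int Sf\,d\mu'=1$ and, by Lemma A.6, assume that $f_t+K_1B\ge0$. Then
$$\begin{aligned}
\sum_t\int f_tp_t&=\sum_t\int(f_t+K_1B)\,p_t-K_1\sum_t\int Bp_t\\
&\ge(1-\eta)\int\Big(Sf+K_1\sum_tB(z_t)\Big)d\mu_L-K_1|T|(\beta+\eta)\\
&\ge(1-\eta)\big(1+K_1(|T|\beta-\eta)\big)-K_1|T|(\beta+\eta).
\end{aligned}$$
This is positive by (A.5), contradicting (A.6). $\square$

*Proof of Theorem 4.* The function $J(\cdot,\sigma)$ is even and strictly convex, so it is strictly increasing in $|\theta|$.

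(a) Under (A1) and (A2), the array $\big(J(\theta_t,\sigma)-J(0,\sigma)\big)_t$ lies in $\mathcal H$, by Theorem 3(a) and because $\mathcal H$ contains the constants. It is nonnegative, and its zero set is the pattern. The pattern is therefore structural.

Conversely, let $\partial h\ge0$ have zero set $\mathcal I$. For small $\lambda>0$, solve
$$J(\theta_t,\sigma)=J(0,\sigma)+\lambda\,\partial h(t),$$
giving each nonzero $\theta_t$ the desired sign. Condition (2) holds, and all $\theta_t$ tend to zero with $\lambda$. Theorem 3(b) supplies the population.

(b) Choose small means $\theta_t$ with zero set $\mathcal I$ and the desired signs. We have $\partial_\sigma J(0,\sigma)=E[Z\tanh(\sigma Z)]>0$. The implicit function theorem gives $\sigma_t$ with $J(\theta_t,\sigma_t)=J(0,\sigma)$, and $\sigma_t\to\sigma$ as $\theta_t\to0$. The array in (2) is then constant, so Theorem 3(b) applies. $\square$

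## References

[1] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*, MIT Press, 2001.

[2] J. Li and Z. J. Wang, "Controlling the false discovery rate of the association/causality structure learned with the PC algorithm," *Journal of Machine Learning Research*, vol. 10, pp. 475–514, 2009.

[3] A. Liu, J. Li, Z. J. Wang, and M. J. McKeown, "A computationally efficient, exploratory approach to brain connectivity incorporating false discovery rate control, a priori knowledge, and group inference," *Computational and Mathematical Methods in Medicine*, 2012.

[4] R. C. M. van Aert, "Meta-analyzing partial correlation coefficients using Fisher's z transformation," *Research Synthesis Methods*, vol. 14, 2023.

[5] H. Joe, "Generating random correlation matrices based on partial correlations," *Journal of Multivariate Analysis*, vol. 97, pp. 2177–2189, 2006.

[6] D. Lewandowski, D. Kurowicka, and H. Joe, "Generating random correlation matrices based on vines and extended onion method," *Journal of Multivariate Analysis*, vol. 100, pp. 1989–2001, 2009.

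[7] J. Barnard, R. McCulloch, and X.-L. Meng, "Modeling covariance matrices in terms of standard deviations and correlations, with application to shrinkage," *Statistica Sinica*, vol. 10, pp. 1281–1311, 2000.

[8] I. Archakov, P. R. Hansen, and Y. Luo, "A new method for generating random correlation matrices," *Econometrics Journal*, vol. 27, pp. 188–212, 2024.

[9] T. Boege, A. D'Alì, T. Kahle, and B. Sturmfels, "The geometry of gaussoids," *Foundations of Computational Mathematics*, vol. 19, pp. 775–812, 2019.

[10] R. Lněnička and F. Matúš, "On Gaussian conditional independence structures," *Kybernetika*, vol. 43, pp. 327–342, 2007.

[11] P. Šimeček, "Conditional-independence structures of four binary variables," arXiv:2612.43101.

[12] M. Studený, *Probabilistic Conditional Independence Structures*, Springer, 2005.

[13] F. Matúš and M. Studený, "Conditional independences among four random variables I," *Combinatorics, Probability and Computing*, vol. 4, pp. 269–278, 1995.

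[14] B. Saeed, S. Panigrahi, and C. Uhler, "Causal structure discovery from distributions arising from mixtures of DAGs," in *Proceedings of ICML*, 2020.

[15] G. Luo, B. Sun, and K. Zhang, "On the recoverability of causal relations from bulk gene expression data," arXiv:2606.00568.

[16] J. R. Norris, L. C. G. Rogers, and D. Williams, "Brownian motions of ellipsoids," *Transactions of the American Mathematical Society*, vol. 294, pp. 757–765, 1986.

[17] N. O'Connell, "Interacting diffusions on positive definite matrices," arXiv:1910.03389.

[18] P. Bougerol, "Exemples de théorèmes locaux sur les groupes résolubles," *Annales de l'Institut Henri Poincaré B*, vol. 19, pp. 369–391, 1983.

[19] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, pp. 423–439, 1965.

[20] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Annals of Statistics*, vol. 29, pp. 1165–1188, 2001.

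[21] T. Verma and J. Pearl, "Causal networks: semantics and expressiveness," in *Uncertainty in Artificial Intelligence 4*, pp. 69–76, 1990.

[22] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd edition, De Gruyter, 2012.

[23] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Mathematica*, vol. 156, pp. 153–201, 1986.

[24] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
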